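# Estimating the variance and range of variance-stationary Gaussian fields on metric graphs from one realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance and range of a Whittle–Matérn field on a metric graph cannot both be estimated consistently from one realization. We show that this changes when the field is normalized to have constant variance $\sigma^2$. The field is observed on a regular grid, and the smoothness $\alpha>1/2$ and the noise level are known. On every compact metric graph except a cycle, $\sigma$ and a constant inverse range $\kappa$ can be estimated at rate $N^{-1/2}$, where $N$ is the effective sample size. If $\kappa$ is an unknown function that is $\beta$-Hölder on each edge, and $\alpha\le2$, then $\sigma$ and $\kappa$ can be estimated consistently if and only if the graph is not a cycle, $\alpha\ne2$ and $\beta>2\alpha-3$. In that case the minimax rates are $N^{-(\beta+3-2\alpha)/(2\beta+5)}$ for $\sigma$ and $N^{-\min\{\beta,\beta+3-2\alpha\}/(2\beta+5)}$ for $\kappa$. The upper bounds extend to non-integer $\alpha>2$ with $\beta>2\alpha-3$. The information comes from a singularity of the normalizing function at the vertices.

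## 1 Introduction

Measurements on street and river networks are naturally modeled by Gaussian fields on a metric graph $\Gamma$ (Anderes et al., 2020). The Whittle–Matérn fields of Bolin, Simas and Wallin (2024) solve

$$(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W\quad\text{on }\Gamma,\tag{1}$$

where $\Delta_\Gamma$ is the Kirchhoff–Laplacian and $\mathcal W$ is white noise. Bolin, Riera-Segura and Simas (2025) allowed $\kappa$ and $\tau$ to be functions. They introduced the *variance-stationary* fields, for which $\tau$ is chosen to make the variance constant, and left identifiability for future work. When a single realization is observed ever more densely, one would like to know

(i) whether the variance can be separated from the range;

(ii) whether a spatially varying range can be recovered without a parametric model;

(iii) how accurately this can be done.

For related models, the known answers in low dimensions are negative. Zhang (2004) showed that the variance and range of a Matérn field cannot be separated in dimension at most three. Separation becomes possible in dimension four and above (Anderes, 2010; Bolin and Kirchner, 2023; Pillai, 2026), and Castruccio (2026) gives a general efficiency theory for stationary fields. For non-stationary Euclidean models with smooth coefficients in dimension at most three, changing $\kappa$ away from the boundary gives an equivalent law (Bolin and Kirchner, 2023). On metric graphs, Bolin, Simas and Wallin (2023, Proposition 2) proved that all constant values of $\kappa$ give equivalent laws when $\tau$ is a fixed constant. Work on estimating a function $\kappa$ on a network has used replicates, and has been numerical (Lilleborge et al., 2026).

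In this work, we answer the three questions for the variance-stationary fields. For constant $\kappa$, the answer to (i) is positive for every $\alpha>1/2$ as soon as the network has one junction or dead end. For $\alpha\le2$, we determine exactly when $\sigma$ and an edgewise Hölder function $\kappa$ can be estimated, and we find the minimax rates. This is the range of $\alpha$ in which Bolin, Riera-Segura and Simas (2025) impose no vertex conditions on $\kappa$, and it contains all values used in their application. For non-integer $\alpha>2$ we prove upper bounds only. To our knowledge, these are the first rates for estimating a range function in model (1) from one realization.

Several tools are borrowed. That the diagonal of a function of a Schrödinger operator determines the potential is a principle of density functional theory (Mermin, 1965). Méhats and Pinaud (2010) solved the corresponding existence problem for the exponential function on a circle. The differential equation for the diagonal of the resolvent is classical (Gel'fand and Dikii, 1975). We use quadratic variations as in Istas and Lang (1997), pre-averaging as in Jacod et al. (2009), and entropy bounds through the forward map as in Nickl et al. (2020). The new ingredients are the use of the vertex singularity to identify $\sigma$, and the construction of alternatives showing that it cannot be exploited more efficiently.

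Section 2 defines the model and gives the identifiability results. Section 3 presents the estimators and their rates, and Section 4 concludes. All proofs are in the appendices.

## 2 Identifiability of variance-stationary fields

### 2.1 Preliminaries

Let $\Gamma$ be a compact connected metric graph with edges $e=[0,\ell_e]$. It is a *cycle* if all vertices have degree two. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Gamma)$, and $\sum_{s\in v}\partial f(s)$ for the sum of the outward derivatives of $f$ at a vertex $v$.

Let $\widetilde H^r=\bigoplus_eH^r(e)$ and $\widetilde C^\beta=\bigoplus_eC^\beta(e)$, where $C^\beta=C^{j,\gamma}$ for $\beta=j+\gamma$ and $0<\gamma\le1$. For $0\le r\le2$, let $\dot H^r$ be the domain of $(1-\Delta_\Gamma)^{r/2}$. Thus $\dot H^2$ consists of the continuous functions in $\widetilde H^2$ that satisfy the Kirchhoff conditions $\sum_{s\in v}\partial f(s)=0$. For $1/2<r<3/2$, we have $\dot H^r=\widetilde H^r\cap C(\Gamma)$ (Bolin, Kovács, Kumar and Simas, 2024, Theorem 4.1).

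### 2.2 The model class

Fix $\alpha>1/2$, and write $V=\kappa^2$ and $L_V=V-\Delta_\Gamma$. Let $w_V$ be the centered Gaussian field with covariance operator $L_V^{-\alpha}$, and set $g_V(s)=\operatorname{Var}w_V(s)$. The variance-stationary field with parameter $\theta=(\sigma,\kappa)$ is

$$u=\sqrt{q_\theta}\,w_V,\qquad q_\theta=\sigma^2/g_V.$$

It solves (1) with $\tau^{-2}=q_\theta$, and its variance is $\sigma^2$ everywhere. For $\beta>0$ and $M>1$, let

$$\Theta_\beta=\{(\sigma,\kappa):\ M^{-1}\le\sigma\le M,\ \ \kappa\ge M^{-1},\ \ \|\kappa^2\|_{\widetilde C^\beta}\le M\}.$$

No vertex conditions are imposed on $\kappa$. We observe

$$y_{e,j}=u(e,j\ell_e/n)+\varepsilon\xi_{e,j},\qquad j=1,\dots,n-1,$$

on every edge. The $\xi_{e,j}$ are independent standard normal variables, independent of $u$. Both $\alpha$ and $\varepsilon\ge0$ are fixed and known. The effective sample size is

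$$N=n\ \text{ if }\varepsilon=0,\qquad N=n^{1/(2\alpha)}\ \text{ if }\varepsilon>0.$$

Errors in $\kappa$ are measured in $L_2(\Gamma)$. A rate $r_n$ is *attainable* if some estimator has error $O_P(r_n)$, uniformly over the parameter set. It is *optimal* if, in addition, there is $c>0$ such that, for large $n$, every estimator has error at least $cr_n$ with probability at least $c$ at some parameter value. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or $\theta$.

### 2.3 Identifiability of the parameters

We begin with a constant range.

**Proposition 1.** *Let $\alpha>1/2$, and suppose that $\Gamma$ is not a cycle. If $\kappa$ is constant and $(\sigma,\kappa)\in[M^{-1},M]^2$, then the rate $N^{-1/2}$ is attainable for both $\sigma$ and $\kappa$.*

For an unknown function $\kappa$, the answer depends on its regularity.

**Proposition 2.** *Let $1/2<\alpha\le2$ and $\beta>0$. The following are equivalent.*

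*(i) $\sigma$ can be estimated consistently on $\Theta_\beta$.*

*(ii) $\kappa$ can be estimated consistently on $\Theta_\beta$.*

*(iii) $\Gamma$ is not a cycle, $\alpha\ne2$ and $\beta>2\alpha-3$.*

*If (iii) fails, then $\Theta_\beta$ contains two points that differ in both $\sigma$ and $\kappa$ and for which the laws of the whole field $u$ are equivalent.*

In particular, the two most common choices, $\alpha=1$ and $\alpha=2$, behave in opposite ways.

### 2.4 The variance near a vertex

The reason for these results is the following expansion. For $\alpha\notin\mathbb N$ and $l=0,1,\dots$, let

$$\omega_l(x)=x^{2\alpha-1+l}\ \text{ if }2\alpha\notin\mathbb N,\qquad\omega_l(x)=x^{2\alpha-1+l}\log x\ \text{ if }2\alpha\in\mathbb N.$$

**Proposition 3.** *Let $\theta\in\Theta_\beta$, let $v$ be a vertex of degree $d$, and let $x$ be the distance from $v$ along an incident edge.*

*(i) If $\alpha\notin\mathbb N$, then, as $x\to0$,*

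$$g_V(x)=a_\alpha\Big(\frac2d-1\Big)\omega_0(x)+\sum_{1\le l<\beta+2}c_l\,\omega_l(x)+P(x)+O(x^{\beta+2}).$$

*Here $a_\alpha\ne0$ depends only on $\alpha$, and $P$ is a polynomial of degree less than $\beta+2$. The coefficients and the remainder are bounded uniformly in $\theta$.*

*(ii) If $\alpha\in\mathbb N$, then $g_V$ is uniformly bounded in $\widetilde C^{\beta+2}$. If $\alpha=1$, then $\sum_{s\in v}\partial g_V(s)=d-2$.*

The leading singular term does not depend on $\kappa$. The corresponding term of $\tau^2=g_V/\sigma^2$ therefore reveals $\sigma$.

## 3 The estimation method

### 3.1 Main idea

Small increments of $u$ determine $q_\theta$, and the behavior of $q_\theta$ at a vertex determines $\sigma$. Together they give $g_V$. The map $V\mapsto g_V$ is injective and gains two derivatives, so it can be inverted. Informally, a change in $\sigma$ can be hidden only by adding a multiple of $x^{2\alpha-3}$ to $V$ near the vertices. This explains both the threshold $\beta=2\alpha-3$ and the exception $\alpha=2$.

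From now on,

$$h=N^{-1/(2\beta+5)},\qquad\eta_n=h^{\beta+3-2\alpha}.$$

### 3.2 Estimating the local scale

Let $p=\lceil2\alpha\rceil$ and $m=\lfloor n/N\rfloor$. On an edge $e$, let $H=H_e=m\ell_e/n\asymp1/N$, and let $x_i=iH$ for $1\le i\le\ell_e/H-p-2$. With $\delta f(x)=f(x+H)-f(x)$, define

$$\Lambda_if=\frac1m\sum_{j=0}^{m-1}\delta^pf(x_i+j\ell_e/n),\qquad Y_i=\frac{(\Lambda_iy)^2-\binom{2p}{p}\varepsilon^2/m}{v_e}.$$

Here $v_e$ is the variance of $\Lambda_i$ applied to the stationary process on $\mathbb R$ with spectral density $(2\pi)^{-1}(1+\xi^2)^{-\alpha}$. Sums over $i$ run over all edges.

Let $\mathcal Q$ be an $h^{\beta+2}$-net of $\{q_\theta:\theta\in\Theta_\beta\}$ in $L_2(\Gamma)$, of minimal size among subsets of that class. Let $\hat q$ minimize

$$\sum_iH\,(Y_i-q(x_i))^2\tag{2}$$

over $q\in\mathcal Q$.

### 3.3 Separating the variance from the range

Fix a vertex $v$ of degree $d\ne2$. Let $\psi(x)$ be the vector formed by the monomials $x^j$, $0\le j\le2\alpha+\beta+1$, and, if $\alpha\notin\mathbb N$, by $\omega_l(x)$, $0\le l<\beta+2$. On an edge end at $v$, let $I$ index the points $x_i$ whose distance $t_i$ from $v$ lies in $[h,2h]$. With $\psi_i=\psi(t_i/h)$, solve

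$$\sum_{i\in I}Y_i\,\psi_i\psi_i^\top\,\hat{\mathbf c}=\sum_{i\in I}\psi_i,\tag{3}$$

taking $\hat{\mathbf c}=0$ if the matrix is singular.

If $\alpha\notin\mathbb N$, estimate $\sigma^{-2}$ by the $\omega_0$-coordinate of $\hat{\mathbf c}$ divided by $a_\alpha(2/d-1)h^{2\alpha-1}$. If $\alpha=1$, add the $x$-coordinates over the $d$ edge ends and divide by $(d-2)h$. Truncating to $[M^{-2},M^2]$ defines $\hat\sigma$. Finally, $\hat\kappa$ is the second component of a minimizer over $\Theta_\beta$ of

$$h^{-\beta-2}\|q_\theta-\hat q\|+\eta_n^{-1}|\sigma-\hat\sigma|.\tag{4}$$

### 3.4 Convergence rates

The following is our main result.

**Proposition 4.** *Suppose that $\Gamma$ is not a cycle, $\alpha\in(1/2,\infty)\setminus\{2,3,\dots\}$ and $\beta>\max\{0,2\alpha-3\}$. Then, uniformly on $\Theta_\beta$,*

$$|\hat\sigma-\sigma|=O_P\Big(N^{-\frac{\beta+3-2\alpha}{2\beta+5}}\Big),\qquad\|\hat\kappa-\kappa\|=O_P\Big(N^{-\frac{\min\{\beta,\,\beta+3-2\alpha\}}{2\beta+5}}\Big).$$

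*If $\alpha<2$, both rates are optimal.*

For comparison, we give the rate when the variance is known.

**Proposition 5.** *Let $\Gamma$ be arbitrary, $\alpha>1/2$ and $\beta>\max\{0,2\alpha-4\}$. If $\sigma$ is known, the rate $N^{-\beta/(2\beta+5)}$ is attainable for $\kappa$. It is optimal if $\alpha\le2$.*

Thus, in the setting of Proposition 4 with $\alpha<2$, an unknown variance slows the estimation of $\kappa$ exactly when $\alpha>3/2$, the threshold for differentiable sample paths.

**Remark 1.** Suppose that $\Gamma$ is not a cycle, $\alpha=2$ and $\beta>1$. On the subset of $\Theta_\beta$ where $\kappa$ is continuous and satisfies the Kirchhoff conditions, the rate $N^{-(\beta-1)/(2\beta+5)}$ is attainable for both parameters; see Appendix D. Hence the vertex conditions that Bolin, Riera-Segura and Simas (2025) use to obtain regular sample paths also restore identifiability.

## 4 Conclusion

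Normalizing a Whittle–Matérn field does more than remove vertex effects from its variance. Under the conditions above, it makes the variance and the whole range function estimable from one realization. The information is carried by the constraint linking $\tau$ to $\kappa$, so it depends on the variance being truly constant.

We have not proved lower bounds for $\alpha>2$, or treated unknown $\sigma$ and non-constant $\kappa$ for integer $\alpha\ge3$. Unknown $\alpha$, irregular designs and likelihood-based estimators are also left open.

## Appendix A The variance as a function of the potential

Let $\mathcal F$ be the set of potentials $V=\kappa^2$ allowed in $\Theta_\beta$. It is convex, compact in $L_2(\Gamma)$, and contains $1$. Errors in $\kappa$ and in $V$ are comparable on $\mathcal F$. Since $|(Vf,f)|\le\|V\|\|f\|\|f\|_\infty$, we can choose $M_1,c_0>0$ such that $\mathcal F$ lies in the interior $\mathcal O$ of the convex set

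$$\{V\in L_2(\Gamma):\|V\|\le M_1,\ L_V\ge2c_0\}.$$

The bounds in this appendix are uniform on $\mathcal O$.

The domain of $L_V$ is $\dot H^2$, so interpolation gives $\|L_V^{r/2}f\|\asymp\|f\|_{\dot H^r}$ for $0\le r\le2$. The eigenpairs of $L_V$ satisfy

$$\lambda_k\asymp k^2,\qquad\|\varphi_k\|_\infty+k^{-1}\|\varphi_k'\|_\infty\lesssim1.\tag{A.1}$$

The first bound follows from Weyl's law and the min-max principle. For the second, $E=\lambda_k\varphi_k^2+(\varphi_k')^2$ satisfies $|E'|\le\lambda_k^{-1/2}|V|E$ and $\int E\lesssim\lambda_k$, so Gronwall's inequality applies on each edge.

It follows that $g_V=\sum_k\lambda_k^{-\alpha}\varphi_k^2\lesssim1$. Expanding the constant function and using Cauchy–Schwarz gives $1\le(L_V1,1)\sum_k\varphi_k^2/\lambda_k$. The tail of this series is uniformly small, so a fixed partial sum of $\sum_k\varphi_k^2$ is bounded below. Hence $g_V\asymp1$.

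Let $G_z(x,x')$ be the kernel of $(L_V-z)^{-1}$, and put $\gamma_z(x)=G_z(x,x)$. On the upward line $\mathcal C=\{\operatorname{Re}z=c_0\}$, we have $|\lambda_k-z|\asymp k^2+|z|$. The eigenfunction expansion and (A.1) then give

$$|G_z|\lesssim|z|^{-1/2},\quad\int|G_z|^2dx'\lesssim|z|^{-3/2},\quad\int|\partial_xG_z|^2dx'+\int|\partial_xG_z|^2dx\lesssim|z|^{-1/2}.\tag{A.2}$$

Also $|\partial_xG_z|\lesssim1$. Indeed, on an interval of length $\asymp|z|^{-1/2}$, both the mean and the total variation of $\partial_xG_z$ are $O(1)$, since $\partial_x^2G_z=(V-z)G_z-\delta_{x'}$. By symmetry and the jump condition,

$$\gamma_z'(x)=2\,\partial_1G_z(x+,x)+1,\tag{A.3}$$

so $|\gamma_z'|\lesssim1$. Cauchy's formula gives

$$g_V=\frac1{2\pi i}\int_{\mathcal C}z^{-\alpha}\gamma_z\,dz.\tag{A.4}$$

On an edge, $\gamma_z$ is a linear combination of products of two solutions of $f''=(V-z)f$. Differentiating such a product shows that

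$$(\gamma_z''-2V\gamma_z)'=2V\gamma_z'-4z\gamma_z'.\tag{A.5}$$

Finally, for $W\in L_2(\Gamma)$, put $W_{jk}=(W\varphi_j,\varphi_k)$. The resolvent identity and Cauchy's formula yield

$$\frac d{dt}L_{V+tW}^{-\alpha}(x,x')\Big|_{t=0}=-\sum_{j,k}D_{jk}W_{jk}\varphi_j(x)\varphi_k(x'),\qquad D_{jk}=\frac{\lambda_k^{-\alpha}-\lambda_j^{-\alpha}}{\lambda_j-\lambda_k},\tag{A.6}$$

with $D_{jk}=\alpha\lambda_k^{-\alpha-1}$ when $\lambda_j=\lambda_k$. The series converges absolutely, because

$$0<D_{jk}\lesssim k^{-2\alpha}j^{-2}\ \ (k\le j),\qquad\sum_jW_{jk}^2=\|W\varphi_k\|^2\lesssim\|W\|^2.\tag{A.7}$$

**Lemma A.1.** *The map $V\mapsto g_V-g_1$ is continuously differentiable from $\mathcal O$ into $\dot H^2$, with uniformly bounded derivative $-K_V$. For $V,\tilde V\in\mathcal O$, the operator $\bar K=\int_0^1K_{V+t(\tilde V-V)}dt$ is symmetric, is an isomorphism from $L_2(\Gamma)$ onto $\dot H^2$, and satisfies*

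$$g_{\tilde V}-g_V=-\bar K(\tilde V-V).$$

*Its inverse is uniformly bounded for $V,\tilde V\in\mathcal F$.*

*Proof.* The derivative of $\gamma_z$ in the direction $W$ is $-Q_zW$, where $Q_zW(x)=\int G_z(x,x')^2W(x')dx'$. On each edge,

$$(Q_zW)''=-2\gamma_zW+2\int(\partial_xG_z)^2W\,dx'+2(V-z)Q_zW.\tag{A.8}$$

By (A.2), Schur's test and Cauchy–Schwarz, $\|Q_zW\|\lesssim|z|^{-3/2}\|W\|$ and $\|Q_zW\|_\infty\lesssim|z|^{-5/4}\|W\|$. In the same way, the right side of (A.8) has norm $O(|z|^{-1/2}\|W\|)$. Interpolation gives

$$\|Q_zW\|_{\widetilde H^s}\lesssim|z|^{(s-3)/2}\|W\|,\qquad0\le s\le2.\tag{A.9}$$

When $x'$ is not a vertex, $G_z(\cdot,x')^2$ is continuous and satisfies the Kirchhoff conditions. Thus $Q_zW\in\dot H^2$ for $W$ supported away from the vertices, and for all $W$ by density.

Since $\alpha>1/2$, the integral $K_V=(2\pi i)^{-1}\int_{\mathcal C}z^{-\alpha}Q_z\,dz$ converges in the norm of operators from $L_2(\Gamma)$ to $\dot H^2$. It is continuous in $V$ by the resolvent identity and dominated convergence. This proves differentiability and the formula for $g_{\tilde V}-g_V$. Symmetry is clear from the kernel.

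For fixed $z$, the last two terms of (A.8) are Hilbert–Schmidt operators applied to $W$. Hence $(1-\Delta_\Gamma)K_V$ is multiplication by $2g_V$ plus a compact operator. Averaging in $t$ shows that $(1-\Delta_\Gamma)\bar K$ is Fredholm of index zero.

By (A.6), $(W,K_VW)=\sum_{j,k}D_{jk}W_{jk}^2$. This vanishes only if $W\varphi_k=0$ for all $k$, which forces $Wg_V=0$ and hence $W=0$. So $\bar K$ is injective, and therefore an isomorphism. The uniform bound follows from continuity and the compactness of $\mathcal F$. ∎

For the potential $1$, we use the path-sum formula for the heat kernel $\Phi_t$ of $\Delta_\Gamma$ (Roth, 1984; Kostrykin et al., 2007), in the following form. If $x,x'\in e$ and $|x-x'|\le\ell_e/2$, then

$$\Phi_t(x,x')=\phi_t(x-x')+r_0\phi_t(x+x')+r_1\phi_t(2\ell_e-x-x')+R_t(x,x').$$

Here $\phi_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, the numbers $r_0,r_1$ are the values of $2/\deg-1$ at the two ends of $e$, and each derivative of $R_t$ is $O(e^{-c/t})$ for $t\le1$. Since $L_1^{-\alpha}=C_\alpha\int_0^\infty t^{\alpha-1}e^{-t}\Phi_t\,dt$,

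$$L_1^{-\alpha}(x,x')=\varrho(x-x')+r_0\varrho(x+x')+r_1\varrho(2\ell_e-x-x')+\text{a smooth function}.\tag{A.10}$$

The function $\varrho$ is the Matérn covariance with the spectral density of Section 3.2. For bounded $x>0$ and $j>2\alpha-1$, it satisfies $|\varrho^{(j)}(x)|\lesssim x^{2\alpha-1-j}$.

**Lemma A.2.** *The functions $g_V$, $V\in\mathcal O$, are bounded in $\dot H^r$ if $r\le2$ and $r<2\alpha-1/2$. Moreover, there are $g^h\in\dot H^2$ such that*

$$\|g_1-g^h\|\lesssim h^{2\alpha-1/2},\qquad\|g^h\|_{\widetilde H^r}\lesssim1+\int_{h^2}^1t^{\alpha-5/4-r/2}dt\quad(r\ge0).$$

*Proof.* The function $b_t(x)=\Phi_t(x,x)-(4\pi t)^{-1/2}$ lies in $\dot H^2$. For $t\le1$, the path-sum formula gives $\|b_t\|_{\widetilde H^r}\lesssim t^{-1/4-r/2}$. By interpolation, the same bound holds in $\dot H^r$ for $r\le2$. For $t\ge1$, these norms are bounded. Now

$$g_1=\varrho(0)+C_\alpha\int_0^\infty t^{\alpha-1}e^{-t}b_t\,dt,$$

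which gives the first claim for $g_1$, and Lemma A.1 extends it to $g_V$. Define $g^h$ by restricting the integral to $t\ge h^2$. ∎

## Appendix B Proof of Proposition 3

Deform $\mathcal C$ in (A.4) into the circle $|z|=c_0$ and the two sides of the negative axis. For a large constant $k_0$, this gives

$$g_V=S+\frac{2\sin\pi\alpha}{\pi}\int_{k_0}^\infty k^{1-2\alpha}\gamma_{-k^2}\,dk.$$

Here $S$ is an integral of $\gamma_z$ over a bounded set away from the spectrum. Solutions of $f''=(V-z)f$ have two more derivatives than $V$, so $S$ is bounded in $\widetilde C^{\beta+2}$. This proves the first part of (ii).

If $\alpha=1$, then $g_V=\gamma_0$. The outward derivatives of $G_0(\cdot,v)$ at $v$ sum to $-1$, so (A.3) gives the second part of (ii). Now let $\alpha\notin\mathbb N$.

**Step 1 (Reduction to a star).** Fix a ball around $v$ of radius at most half the shortest edge length. Extend $V$ from each of its $d$ rays to a function that is bounded in $C^\beta(\mathbb R)$. This defines a potential on the star with $d$ half-lines.

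For $z=-k^2$ and $k\ge k_0$, the Green functions of $\Gamma$ and of the star are $O(e^{-k\operatorname{dist}(x,x')/2})$, by comparison with constant potentials. On the ball, their difference solves the homogeneous equation in each variable. By the maximum principle, it is $O(e^{-ck})$ on the ball of half the radius. By the equation, so is the $C^{\beta+2}$ norm of its diagonal. We may therefore work on the star.

**Step 2 (The Green function of the star).** For each of the $d$ extended potentials, the equations

$$\mu_\pm(x)=\int_0^\infty e^{-2ks}(V-\mu_\pm^2)(x\pm s)\,ds\tag{B.1}$$

have solutions with $\|\mu_\pm\|_{C^\beta(\mathbb R)}\lesssim1/k$, by contraction. They satisfy $\pm\mu_\pm'=2k\mu_\pm+\mu_\pm^2-V$. Hence $\|\mu_\pm\|_{C^{\beta+1}}\lesssim1$, and $f_\pm=\exp(\mp kx\mp\int_0^x\mu_\pm)$ solve $f''=(V+k^2)f$.

The diagonal of the Green function on $\mathbb R$ is $b=(2k+\mu_++\mu_-)^{-1}$, and $(\log b)'=\mu_--\mu_+$. On a ray, the Green functions of the star and of $\mathbb R$ differ by a multiple of $f_+(x)f_+(x')$. At $(v,v)$, the former equals $1/\sum_{i=1}^d(k+\mu_+^{(i)}(0))$. Thus, on the star, $k\gamma_{-k^2}(x)=kb(x)+e^{-2kx}E_k(x)$, where

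$$E_k(x)=\Big(\frac1{d+k^{-1}\sum_i\mu_+^{(i)}(0)}-kb(0)\Big)\exp\Big(-2\int_0^x\mu_+\Big).$$

Both $kb$ and $E_k$ are bounded in $C^{\beta+2}[0,1]$. Since $k^{-2\alpha}$ is integrable, it remains to expand

$$\frac{2\sin\pi\alpha}{\pi}\int_{k_0}^\infty k^{-2\alpha}e^{-2kx}E_k(x)\,dk.\tag{B.2}$$

**Step 3 (Expansion of $E_k$).** Put $t=1/k$. Say that $f(x,t)$ has order $r$ if it differs by $O((|x|+t)^r)$ from a polynomial in $(x,t)$ of degree less than $r$ with bounded coefficients. Products of bounded functions of order $r$ have order $r$, and $V$ has order $\beta$.

The operator in (B.1) is $f\mapsto t\int_0^\infty e^{-2s}f(x\pm ts,t)\,ds$, which raises the order by one. Iterating (B.1) shows that $\mu_\pm$ have order $\beta+1$. Hence $t\mu_\pm$ and $\int_0^x\mu_+$ have order $\beta+2$, and for $0\le x\le1$,

$$E_k(x)=\sum_{j+l<\beta+2}e_{jl}\,x^jt^l+O((x+t)^{\beta+2}),\qquad e_{00}=\frac1d-\frac12.$$

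Taylor's theorem also gives $E_k(x)=\sum_{j<\beta+2}a_j(k)x^j+O(x^{\beta+2})$. Comparing these two polynomials in $x$ on $[0,t]$ yields

$$a_j(k)=\sum_le_{jl}k^{-l}+O(k^{j-\beta-2}).$$

**Step 4 (Integration).** Insert these expansions into (B.2). The Taylor remainder contributes $O(x^{\beta+2})$.

The remainder in $a_j(k)$ contributes $x^j$ times a function that is bounded in $C^{\beta+2-j}[0,1]$, because $\|e^{-2kx}\|_{C^r[0,1]}\lesssim k^r$. This contribution is a polynomial plus $O(x^{\beta+2})$.

Finally, by the series for the incomplete gamma function, $x^j\int_{k_0}^\infty k^{-2\alpha-l}e^{-2kx}dk$ is an entire function plus a nonzero multiple of $\omega_{j+l}(x)$. The multiple depends only on $\alpha$ and $l$. Only $j=l=0$ contributes to $\omega_0$, which proves (i). ∎

## Appendix C Properties of the increments

**Lemma C.1.** *Let $\beta>\max\{0,2\alpha-4\}$. Uniformly on $\Theta_\beta$, the function $\sqrt{q_\theta}$ is bounded in $\widetilde H^\alpha$, the covariance matrix of $(v_e^{-1/2}\Lambda_iy)_i$ has bounded operator norm, and*

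$$\sum_i(\mathbb EY_i-q_\theta(x_i))^2\lesssim1.$$

*Proof.* **Step 1 (Regularity).** Note that $\alpha<\beta+2$. Iterating $f''=Vf-L_Vf$ gives

$$\|\varphi_k\|_{\widetilde C^r}\lesssim k^r\ \ (r\le\beta+2),\qquad\|f\|_{\widetilde H^r}\lesssim\|L_V^{r/2}f\|\ \ (r<\beta+2).$$

For $\alpha\le2$, Lemma A.2 bounds $g_V$ in $\widetilde H^\alpha$. For $\alpha>2$, the same follows from $\|\varphi_k^2\|_{\widetilde H^\alpha}\lesssim\|\varphi_k\|_\infty\|\varphi_k\|_{\widetilde H^\alpha}\lesssim k^\alpha$. Hence $F=\sqrt{q_\theta}$ is bounded in the algebra $\widetilde H^\alpha$.

The Bramble–Hilbert lemma, applied cell by cell, gives

$$\sum_i|\delta^jf(x_i)|^2\lesssim H^{2\min\{j,\alpha\}-1}\|f\|_{\widetilde H^\alpha}^2,\qquad1\le j\le p.\tag{C.1}$$

The same bound holds on shifted grids. The bound for $j=1$ also holds for $f(x_i+t)-f(x_i)$ when $0\le t\le H$.

**Step 2 (The covariance matrix).** The spectral representation gives $v_e\asymp H^{2\alpha-1}$. The upper bound uses $p>\alpha$, and the lower bound uses the frequencies between $1/(2H)$ and $1/H$. By (C.1), for any vector $a$,

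$$\operatorname{Var}\sum_ia_i\Lambda_iu=\sup_{\|L_V^{\alpha/2}f\|\le1}\Big|\sum_ia_i\Lambda_i(Ff)\Big|^2\lesssim N^{1-2\alpha}|a|^2.$$

The noise adds at most $4^p\varepsilon^2|a|^2/m\lesssim N^{1-2\alpha}|a|^2$. This proves the norm bound. It also follows from the definition of $Y_i$ that $\mathbb EY_i=\operatorname{Var}(\Lambda_iu)/v_e$.

**Step 3 (Removing $F$).** By (C.1), differences of $w_V$ of order at least $\alpha$ have standard deviation $O(H^{\alpha-1/2})$. All others have standard deviation $O(1)$. Use the Leibniz rule

$$\delta^p(Fw_V)(x)=\sum_j\binom pj\,\delta^jF(x)\,\delta^{p-j}w_V(x+jH).$$

If $j\ge\alpha$, the $\ell^2$ norm of $\delta^jF$ over the grid is $O(H^{\alpha-1/2})$. If $1\le j<\alpha$, this norm is $O(1)$ and $p-j>\alpha$. For $j=0$, the $\ell^2$ norm of $F(x_i+t)-F(x_i)$ is $O(1)$. Therefore

$$\sum_i\mathbb E|\Lambda_iu-F(x_i)\Lambda_iw_V|^2\lesssim N^{1-2\alpha}.$$

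It now suffices to bound $(\operatorname{Var}(\Lambda_iw_V)/v_e-1)_i$ in $\ell^2$.

**Step 4 (Removing $V$).** With $r=\max\{2,2\alpha-2\}\le\min\{p,\beta+2\}$, Step 1 gives $|\Lambda_i\varphi_k|\lesssim\min\{1,kH\}^r$. Apply (A.6) and (A.7) along the segment from $1$ to $V$, with Cauchy–Schwarz in $j$:

$$\begin{aligned}|\operatorname{Var}\Lambda_iw_V-\operatorname{Var}\Lambda_iw_1|&\lesssim\sum_kk^{-2\alpha}\min\{1,kH\}^r\Big(\sum_jj^{-4}\min\{1,jH\}^4\Big)^{1/2}\\&\lesssim H^{2\alpha-2}H^{3/2}.\end{aligned}$$

The relative error is $O(H^{1/2})$ at each of $O(N)$ points, so it is bounded in $\ell^2$.

Finally, by (A.10), $\operatorname{Var}(\Lambda_iw_1)/v_e-1$ is $O(i^{2\alpha-1-2p}+H^{2p+1-2\alpha})$, plus a symmetric term from the other end of the edge. This is bounded in $\ell^2$ because $p\ge2\alpha$. ∎

Put $|f|_N^2=\sum_iHf(x_i)^2$. By (C.1), and since only $O(1)$ cells are omitted,

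$$\big||f|_N-\|f\|\big|\lesssim N^{-1/2}\|f\|_{\widetilde H^\alpha}.\tag{C.2}$$

Let $\nu(f)=\sum_iH(Y_i-\mathbb EY_i)f(x_i)$, which is a centered Gaussian quadratic form. By Lemma C.1, $\operatorname{Var}\nu(f)\lesssim|f|_N^2/N$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) further gives, with probability at least $1-2e^{-t}$,

$$|\nu(f)|\lesssim|f|_N\sqrt{t/N}+\|f\|_\infty\,t/N.\tag{C.3}$$

## Appendix D Proofs of the upper bounds

*Proof of Propositions 4 and 5 (attainability).* We use repeatedly that $N^{-1/2}=h^{\beta+5/2}$.

**Step 1 (The local scale).** Let $\mathcal I$ denote integration from $0$ on each edge. By Lemma A.1, symmetry and two integrations by parts, $W=\tilde V-V$ satisfies

$$\|g_{\tilde V}-g_V\|=\sup_{\|f\|\le1}(W,\bar Kf)\lesssim\sum_e\big(\|\mathcal I^2W_e\|_\infty+|\mathcal IW_e(\ell_e)|\big).$$

The functions $\mathcal I^2V_e$ lie in a ball of $C^{\beta+2}(e)$. Such a ball has $\epsilon$-entropy $O(\epsilon^{-1/(\beta+2)})$ in the uniform norm (Kolmogorov and Tikhomirov, 1959). The finitely many scalars $\sigma$ and $\mathcal IV_e(\ell_e)$ add only a logarithm, so $\log|\mathcal Q|\lesssim1/h$.

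Let $q^*\in\mathcal Q$ be nearest to $q_\theta$. Since $\hat q$ minimizes (2),

$$|\hat q-\mathbb EY|_N^2\le|q^*-\mathbb EY|_N^2+2\nu(\hat q-q^*).$$

By Lemma C.1 and (C.2), $|q^*-\mathbb EY|_N\lesssim h^{\beta+2}$. Apply (C.3) to all $q-q^*$, $q\in\mathcal Q$, with $t=A/h$ and $A$ large. A union bound and (C.2) give

$$\|\hat q-q_\theta\|=O_P(h^{\beta+2}).\tag{D.1}$$

**Step 2 (The variance).** The components of $\psi$ are linearly independent on $[1,2]$, and their span is invariant under dilations. By Proposition 3, there is a bounded vector $\mathbf c$ with

$$1/q_\theta(x_i)=\psi_i^\top\mathbf c+O(h^{\beta+2}),\qquad i\in I.$$

If $\alpha\notin\mathbb N$, its $\omega_0$-coordinate is $a_\alpha(2/d-1)h^{2\alpha-1}\sigma^{-2}$. If $\alpha=1$, its $x$-coordinates sum over the edge ends to $(d-2)h\sigma^{-2}$.

Let $\mathbf A=|I|^{-1}\sum_Iq_\theta(x_i)\psi_i\psi_i^\top$. This matrix is uniformly positive definite for large $n$, and

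$$\mathbf A\mathbf c=|I|^{-1}\sum_I\psi_i+O(h^{\beta+2}).$$

By Lemma C.1, the matrix in (3), divided by $|I|$, equals $\mathbf A+O_P(|I|^{-1/2})$. Since $|I|\asymp Nh=h^{-2\beta-4}$, we obtain $\hat{\mathbf c}-\mathbf c=O_P(h^{\beta+2})$. Dividing by $h^{2\alpha-1}$ gives $\hat\sigma-\sigma=O_P(\eta_n)$.

**Step 3 (The range).** By Steps 1 and 2, the criterion (4) is $O_P(1)$ at the true parameter, and hence also at its minimizer $\tilde\theta$. By the triangle inequality, with probability arbitrarily close to one,

$$g_{\tilde V}-g_V=c\,g_V+B,\qquad|c|\lesssim\eta_n,\quad\|B\|\lesssim h^{\beta+2},$$

where $c=\tilde\sigma^2/\sigma^2-1$ and $B=\tilde\sigma^2(1/q_{\tilde\theta}-1/q_\theta)$.

Write $g_V=F_1+F_2$, with $F_2=0$ if $\alpha>5/4$ and $F_2=g_1-g^h$ otherwise. Lemmas A.1 and A.2 give

$$\|F_1\|_{\dot H^2}\lesssim h^{\min\{0,2\alpha-3\}},\qquad\|F_2\|\lesssim h^{2\alpha-1}.$$

Let $W=\tilde V-V$, and suppose that $\|f\|\lesssim1$ and $\|f\|_{\dot H^2}\lesssim h^{-2}$. Since $\bar K$ is symmetric,

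$$|(W,f)|=\big|c(\bar K^{-1}F_1,f)+(cF_2+B,\bar K^{-1}f)\big|\lesssim h^{\min\{\beta,\beta+3-2\alpha\}}.\tag{D.2}$$

Divide the edges into cells of length $\asymp h$. Let $P$ be the piecewise Taylor polynomial of $W$, so that $\|W-P\|_\infty\lesssim h^\beta$. Let $\chi$ be a fixed nonnegative smooth bump, rescaled to the interior of every cell. If $P\ne0$, then $f=\chi P/\|P\|$ is admissible in (D.2), and $(P,f)\gtrsim\|P\|$ by equivalence of norms on polynomials. Hence $\|W\|\lesssim h^{\min\{\beta,\beta+3-2\alpha\}}$.

If $\sigma$ is known, fix it in the definition of $\mathcal Q$, and take $\tilde\theta$ with $q_{\tilde\theta}=\hat q$. Then $c=0$, Step 2 is not needed, and $\|W\|=O_P(h^\beta)$. ∎

In the next two proofs, $g^{(\alpha)}$ denotes $g_V$ for the exponent $\alpha$. For $\alpha\ge2$ and $\beta>1$, (A.4) and (A.5) give

$$(g^{(\alpha)})'''=4V(g^{(\alpha)})'+2V'g^{(\alpha)}-4(g^{(\alpha-1)})'.\tag{D.3}$$

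*Proof of Remark 1.* The function $g^{(2)}$ satisfies the Kirchhoff conditions by Lemma A.2, and $V$ does by assumption. Summing (D.3) at $v$ and using Proposition 3(ii) gives $\sum_{s\in v}\partial^3g^{(2)}(s)=-4(d-2)$. Step 2 above applies with the cubic coordinates in place of the linear ones. Steps 1 and 3 are unchanged. ∎

*Proof of Proposition 1.* After enlarging $M$, the parameters lie in $\Theta_\beta$ for every $\beta$. Fix a vertex $v$ of degree $d\ne2$. We first find a linear functional $\mathcal J$ such that $\mathcal Jg^{(\alpha)}$ is nonzero and independent of $\kappa$, while $\mathcal Jg^{(\alpha+1)}=0$.

If $\alpha\notin\mathbb N$, take the coefficient of $\omega_0$ in Proposition 3(i). If $\alpha\in\mathbb N$, put $J_j^a=\sum_{s\in v}\partial^{2j-1}g^{(a)}(s)$. Then $J_1^1=d-2$ and $J_1^a=0$ for $a\ge2$. By (D.3),

$$J_{j+1}^a=4\kappa^2J_j^a-4J_j^{a-1}\qquad(a\ge2).$$

By induction, $J_j^a=0$ for $j<a$ and $J_a^a=(-4)^{a-1}(d-2)$. So we can take $\mathcal Jf=\sum_{s\in v}\partial^{2\alpha-1}f(s)$.

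We have $\partial g^{(\alpha)}/\partial(\kappa^2)=-\alpha g^{(\alpha+1)}<0$. Applying $\mathcal J$ now shows that the smooth map $(\sigma,\kappa)\mapsto\sigma^{-2}g^{(\alpha)}$ is injective and has injective differential. By compactness, $\|q_\theta-q_{\tilde\theta}\|\gtrsim|\theta-\tilde\theta|$.

Let $\hat\theta$ minimize (2) over the square. The derivatives of $\theta\mapsto\nu(q_\theta)$ of order at most three have variance $O(1/N)$. By Sobolev embedding on the square, this function has Lipschitz constant $O_P(N^{-1/2})$. The basic inequality of Step 1, with $q^*=q_\theta$, and (C.2) give

$$|\hat\theta-\theta|^2\lesssim N^{-1}+|\hat\theta-\theta|\,O_P(N^{-1/2}),$$

which proves the claim. ∎

## Appendix E Proofs of the lower bounds

Throughout this appendix, $\alpha\le2$. Let $P_\theta^n$ denote the law of the data.

**Lemma E.1.** *For $\theta,\tilde\theta\in\Theta_\beta$,*

$$\|P_\theta^n-P_{\tilde\theta}^n\|_{TV}\lesssim\|\tilde V-V\|+|\tilde\sigma-\sigma|+N^{1/2}\|q_{\tilde\theta}-q_\theta\|.$$

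*Proof.* Along a smooth path of covariance matrices $\Sigma_t$, the score has variance $\frac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}^2$. The total variation distance between the endpoints is thus at most $\int_0^1\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}\,dt$.

For a field solving (1), we have $\Sigma=AA^*+\varepsilon^2I$, where $Af$ is the vector of values of $\tau^{-1}L_V^{-\alpha/2}f$ at the design points $s_i$. In particular, $\|\Sigma^{-1/2}A\|\le1$. We change $V$ first and $\tau$ second.

**Step 1 (Changing $V$).** Fix $\tau$, and move along $V+tW$ with $W=\tilde V-V$. By (A.6), $\dot\Sigma=-ATA^*$, where $T_{jk}=(\lambda_j\lambda_k)^{\alpha/2}D_{jk}W_{jk}$. Since $\alpha\le2$, (A.7) gives $|T_{jk}|\lesssim k^{-2}|W_{jk}|$ for $k\le j$. Hence $\|T\|_{HS}\lesssim\|W\|$.

**Step 2 (Changing $\tau$).** Fix $\tilde V$, and move along $\tau_t=\tau e^{t\zeta}$, where $\zeta=\frac12\log(q_\theta/q_{\tilde\theta})$. Let $r=\alpha$ if $\alpha\le5/4$, and $r=2$ otherwise. By Section 2.1, $\dot H^r$ is an algebra that is preserved by composition with smooth functions. Lemmas A.1 and A.2 therefore give

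$$\|\zeta\|_{\dot H^\alpha}\lesssim\|W\|+|\tilde\sigma-\sigma|,\qquad\|\zeta\|\lesssim\|q_{\tilde\theta}-q_\theta\|.$$

With $Z=\operatorname{diag}\zeta(s_i)$, we have $\dot\Sigma=-ZAA^*-AA^*Z$. So it suffices to bound

$$\|\Sigma^{-1/2}ZA\|_{HS}^2=\sum_k\lambda_k^{-\alpha}\big|\Sigma^{-1/2}\big((\zeta\varphi_k/\tau_t)(s_i)\big)_i\big|^2.\tag{E.1}$$

Consider first $k\le N$. The $k$th term is at most $\lambda_k^{-\alpha}\|L_{\tilde V}^{\alpha/2}(\zeta\varphi_k)\|^2$. Products preserve the Kirchhoff conditions, so $\|f\varphi_k\|_{\dot H^2}\lesssim\|(k^2-\Delta_\Gamma)f\|$. Interpolating with $\|f\varphi_k\|\lesssim\|f\|$ gives

$$\|\zeta\varphi_k\|_{\dot H^\alpha}\lesssim k^\alpha\|\zeta\|+\|\zeta\|_{\dot H^\alpha}.$$

These terms therefore sum to $O(N\|\zeta\|^2+\|\zeta\|_{\dot H^\alpha}^2)$.

For $k>N$, we use $\Sigma\gtrsim nN^{-2\alpha}I$, which is clear if $\varepsilon>0$. If $\varepsilon=0$, then for any vector $a$, disjoint bumps of width $\asymp1/n$ give $f$ with $Af=a$ and $\|f\|^2\lesssim n^{2\alpha-1}|a|^2$. So $|a|^2\le\|f\|\|A^*a\|$ gives the bound. The terms with $k>N$ thus sum to

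$$O\Big(\frac Nn\sum_i\zeta(s_i)^2\Big)=O\big(N\|\zeta\|^2+\|\zeta\|_{\dot H^\alpha}^2\big),$$

by the analogue of (C.2) for the design grid. This bounds (E.1) and completes the proof. ∎

We next construct potentials with a given variance function.

**Lemma E.2.** *For every sufficiently small $f\in\dot H^2$, there is $U\in L_2(\Gamma)$ with $g_{1+U}=g_1+f$ and $\|U\|\lesssim\|f\|_{\dot H^2}$. If $\alpha\ge5/4$, then, with $\tilde g=g_{1+U}$, on each edge*

$$2U\tilde g=f''-4f-2\int_0^xU\tilde g'+4\rho+c_e.\tag{E.2}$$

*Here $|c_e|+\|\rho\|_{\widetilde H^s}\lesssim\|f\|_{\dot H^2}$ whenever $s\le2$ and $s<2\alpha-1$. Moreover, in this case $\|U\|_{\widetilde H^s}\lesssim\|f\|_{\widetilde H^{s+2}}$ for $0\le s<3/2$.*

*Proof.* The first claim follows from Lemma A.1 and the inverse function theorem.

Let $\alpha\ge5/4$. Subtract (A.5) for the potentials $1+U$ and $1$, and integrate against $z^{-\alpha}$ as in (A.4). This is allowed because $|\gamma_z'|\lesssim1$ and $\alpha>1$. One integration in $x$ gives (E.2), with

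$$\rho=\frac1{2\pi i}\int_{\mathcal C}z^{1-\alpha}\big(\gamma_z^{1+U}-\gamma_z^1\big)dz.$$

The bound on $\rho$ follows from (A.9), and the bound on $c_e$ follows by integrating (E.2) over the edge.

By Lemma A.2, $\tilde g$ is bounded in $\widetilde H^{7/4}$. So $1/\tilde g$ is a multiplier of $\widetilde H^s$ for $s<3/2$, and $\tilde g'$ is a multiplier of $\widetilde H^t$ for $0\le t<1/2$. Hence (E.2) gives

$$\|U\|_{\widetilde H^s}\lesssim\|f\|_{\widetilde H^{s+2}}+\|U\|_{\widetilde H^{\max\{0,s-1\}}}.$$

Applying this at most twice proves the last claim. ∎

*Proof of Proposition 2.* If (iii) holds, then Proposition 4 gives (i) and (ii). Suppose that (iii) fails. We find $\tilde\theta\in\Theta_\beta$ with $q_{\tilde\theta}=q_{(1,1)}$, arbitrarily close to $(1,1)$ and different from it in both components.

If $\Gamma$ is a cycle, then $g_V$ is constant for constant $V$. Take a constant $\tilde V\ne1$ close to $1$, and $\tilde\sigma^2=g_{\tilde V}/g_1$.

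Otherwise $\alpha>3/2$, so $g_1\in\dot H^2$. Apply Lemma E.2 with $f=\eta g_1$ and small $\eta>0$. Put $\tilde V=1+U$ and $\tilde\sigma^2=1+\eta$. Then $q_{\tilde\theta}=q_{(1,1)}$ and $U\ne0$. It remains to show that $U\to0$ in $\widetilde C^\beta$ as $\eta\to0$.

Suppose first that $\alpha<2$ and $\beta\le2\alpha-3$. By (A.10), $g_1''\in\widetilde C^{2\alpha-3}$, and we also have $\|\rho\|_{\widetilde H^2}\lesssim\eta$. Then (E.2) gives $\|U\|_\infty\lesssim\eta$. So the integral in (E.2) has Lipschitz norm $O(\eta)$, and (E.2) gives $\|U\|_{\widetilde C^{2\alpha-3}}\lesssim\eta$.

Suppose next that $\alpha=2$. Then $g_1$ is smooth on each edge, and $\rho=\gamma_0^{1+U}-\gamma_0^1$. If $U$ is bounded in $\widetilde H^j$, then $\rho$ is bounded in $\widetilde H^{j+2}$, and (E.2) bounds $U$ in $\widetilde H^{j+1}$. Hence $U$ is bounded in every $\widetilde H^j$. Since $\|U\|\lesssim\eta$, interpolation gives $U\to0$ in $\widetilde C^\beta$.

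In all cases, Lemma E.1 with $\varepsilon=0$ shows that, for $\tilde\theta$ close enough to $(1,1)$, the laws on every grid are within $1/2$ in total variation. The dyadic grids generate the Borel $\sigma$-field of $C(\Gamma)$, so the laws of $u$ are not mutually singular. They are Gaussian, so they are equivalent by the Feldman–Hájek theorem. This rules out (i) and (ii), with or without noise. ∎

*Proof of Proposition 5 (optimality).* Fix a nonzero $\chi\in C_c^\infty(0,1)$ and a small $a>0$. On one edge, put $W_j(x)=ah^\beta\chi''(x/h-j)$ for $j=1,\dots,J$, with $J\asymp1/h$. The potentials $1+\sum_jb_jW_j$, $b\in\{0,1\}^J$, belong to $\mathcal F$.

We have $\|W_j\|\asymp ah^{\beta+1/2}$. Two integrations by parts give $|(W_j,f)|\lesssim ah^{\beta+5/2}\|f\|_{\dot H^2}$. By Lemma A.1, changing one $b_j$ therefore changes $g_V$ by $O(aN^{-1/2})$ in $L_2(\Gamma)$. By Lemma E.1, the corresponding laws are within $1/2$ in total variation if $a$ is small.

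By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $b$ has expected Hamming loss at least $J/4$ at some $b$. This loss is at most $J$, so it is at least $J/8$ with probability at least $1/8$. Taking the point of the cube nearest to an estimator of $V$ turns this into an $L_2$ error of order $ah^\beta$. ∎

*Proof of Proposition 4 (optimality).* Let $\alpha<2$, let $a>0$ be small, and put $\eta=a\eta_n$. Take $s=0$ if $\alpha<5/4$. Otherwise, choose

$$2\alpha-5/2<s<\min\{3/2,\ \beta+1/2\},$$

which is possible because $\alpha<2$ and $\beta>2\alpha-3$. In both cases, Lemma A.2 gives $\|g^h\|_{\widetilde H^{s+2}}\lesssim h^{2\alpha-5/2-s}$. By Lemma E.2, for large $n$ there is $U$ with

$$g_{1+U}=g_1+\eta g^h,\qquad\|U\|_{\widetilde H^s}\lesssim ah^{\beta+1/2-s}\to0.$$

The function $U$ need not be $\beta$-Hölder, so we smooth it. Let $\Pi$ be the edgewise $L_2$ projection onto splines of degree $\lceil\beta\rceil+1$ on a dyadic mesh of width $\asymp h$, and set $W=\Pi U$. We use the Jackson and Bernstein inequalities (DeVore and Lorentz, 1993):

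$$\|f-\Pi f\|\lesssim h^r\|f\|_{\widetilde H^r}\ \ (0\le r\le2),\qquad\|\Pi f\|_{\widetilde C^\beta}\lesssim h^{-\beta-1/2}\|\Pi f\|.$$

Write $\Pi U$ as a telescoping sum over the coarser dyadic meshes. Since $s<\beta+1/2$, the resulting series is geometric, and

$$\|W\|_{\widetilde C^\beta}\lesssim h^{s-\beta-1/2}\|U\|_{\widetilde H^s}\lesssim a.$$

So $\tilde\theta=(\sqrt{1+\eta},\sqrt{1+W})$ belongs to $\Theta_\beta$ for small $a$. By Lemma A.1 and the orthogonality of $\Pi$,

$$\|g_{1+W}-g_{1+U}\|=\sup_{\|f\|\le1}\big(U-\Pi U,(I-\Pi)\bar Kf\big)\lesssim h^{s+2}\|U\|_{\widetilde H^s}\lesssim ah^{\beta+5/2}.$$

Also $\eta\|g^h-g_1\|\lesssim ah^{\beta+5/2}$ by Lemma A.2. Hence

$$\|g_{1+W}-(1+\eta)g_1\|\lesssim aN^{-1/2},\tag{E.3}$$

and so $\|q_{\tilde\theta}-q_{(1,1)}\|\lesssim aN^{-1/2}$. Since $\|W\|$ and $\eta$ tend to zero, Lemma E.1 shows that $P_{\tilde\theta}^n$ and $P_{(1,1)}^n$ are within $1/2$ in total variation for small $a$ and large $n$.

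The two values of $\sigma$ differ by order $\eta$. Since $N^{-1/2}=o(\eta_n)$, (E.3) and Lemma A.1 give $\|W\|\gtrsim\|g_{1+W}-g_1\|\gtrsim\eta$. Le Cam's two-point method thus gives the lower bound $\eta_n$ for both $\sigma$ and $\kappa$. The lower bound $h^\beta$ for $\kappa$ follows from Proposition 5. ∎
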